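# Interaction and Singular Causal Relevance in Binary Markov Processes

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A causal law speaks about many possible situations, a singular causal claim about one. Spohn (1990) makes the singular claim basic. He defines direct causal relevance world by world, obtains indirect relevance by chaining within one world, and hopes that causal laws can then be understood from the single case. But how far do the single cases constrain the law? Suppose that, however things go, only a few of the initial factors are relevant to an outcome. Must the law connecting factors and outcome be simple? Or can the mediating process be arranged so that a very complex law looks simple in every world?

The question also concerns the dependence of causal judgments on the descriptive frame. Inserting mediators leaves the law unchanged, yet it can reduce the number of relevant factors in all worlds at once. If this could be carried arbitrarily far, that number would tell us nothing about the law.

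I shall show that there is a limit. The results concern finite Markov processes of binary variables in which simultaneous variables are independent given the preceding state. Let $k$ initial factors interact in the law, in the usual sense of a non-zero interaction contrast of order $k$. Then, however long and wide the process is:

1. Some world contains at least $\sqrt k$ chains of causal relevance from these factors to the outcome. This is best possible.
2. If no world makes more than $s$ initial factors relevant to the outcome, then
$$k\le 2^{16(\log_2 2s)^3}.$$

For a process of one step, the first statement is the sensitivity theorem of Huang (2019). To pass to indirect causation I need a sharp extension of that theorem to several functions. If the product of $\pm1$-valued Boolean functions $\sigma_1,\dots,\sigma_m$ has degree $k$, then at *one and the same* argument the squares of their sensitivities add up to at least $k$. Its proof is topological.

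The limits of these results should be stated at once. They concern causal relevance, whether positive or negative. They provide a possible world, which may be improbable. And the second bound is only quasi-polynomial. I obtain the optimal bound $k\le s^2$ for processes of at most two steps and for processes without parallel chains, but not in general.

Section 2 fixes the framework. Section 3 treats direct relevance to several effects. Section 4 explains what makes the indirect case difficult. Section 5 counts chains, and Section 6 counts relevant factors.

## 2 The Formal Framework

Let $I$ be a finite set of variables with values $\pm1$, divided into non-empty time slices $I_0,\dots,I_n$, where $n\ge1$ and $I_n=\{j\}$. The members of $I_0$ are the *factors*. The *outcome* $B$ is that $j$ takes the value $+1$. A *state* of a slice assigns values to its variables, and a *world* assigns a state to each slice. If $y$ is a state, $y^r$ results from it by reversing the value of $r$.

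**Definition 1:** A *stepwise process* specifies, for each $t<n$ and $u\in I_{t+1}$, a function $\mu_u$ from the states of $I_t$ to $[-1,1]$. Given any past ending in the state $y$ of $I_t$, the variables $u\in I_{t+1}$ are independent with expectations $\mu_u(y)$.

These are the binary dynamic Bayesian networks whose arrows lead from each slice to the next. The mechanisms are arbitrary and may change over time.

**Definition 2:** Let the world $\omega$ give $I_t$ the state $y$. Then $r\in I_t$ is *directly relevant* to $u\in I_{t+1}$ in $\omega$ iff $\mu_u(y)\ne\mu_u(y^r)$. A *chain* in $\omega$ is a sequence of variables each of which is directly relevant in $\omega$ to the next. One variable is *relevant* to another in $\omega$ iff a chain in $\omega$ leads from the first to the second.

When all worlds have positive probability, these are the relevance notions of Spohn's Definitions 2, 8, and 9. The proofs do not need positivity, so I admit deterministic mechanisms too, and still count every assignment as a world. Note that the links from $I_t$ to $I_{t+1}$ depend only on the state of $I_t$.

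Let $F_t(y)$ be the probability of $B$ when the process runs on from the state $y$ of $I_t$. I call $F_0$ the *law*. Each $F_t$ has a unique expansion
$$F_t(y)=\sum_{U\subseteq I_t}\hat F_t(U)\prod_{u\in U}y_u .$$

**Definition 3:** A non-empty set $T\subseteq I_t$ *interacts* iff $T\subseteq U$ for some $U$ with $\hat F_t(U)\neq0$. The *order* of the law is the degree of the polynomial $F_0$.

Non-empty subsets of interacting sets interact. Write $\chi(y)$ for the product of the coordinates of $y$. For values $z$ of the variables in $I_t\setminus T$ we have
$$\sum_{y\in\{\pm1\}^T}\chi(y)F_t(y,z)=2^{|T|}\sum_{U\supseteq T}\hat F_t(U)\prod_{u\in U\setminus T}z_u .$$
Hence $T$ interacts iff the left side is non-zero for some $z$. For one variable this is a difference of probabilities, for two a difference of differences, and so on.

If direct relevance were the same in all worlds, the law would depend only on the relevant factors, and its order would be at most their number. The problem arises because a variable may matter in some circumstances and not in others. Spohn discusses this in connection with his ideal circumstances. It is also known as context-specific independence (Boutilier et al. 1996).

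## 3 Direct Relevance to Several Effects

A function $\sigma:\{\pm1\}^d\to\{\pm1\}$ is *sensitive* to $r$ at $y$ iff $\sigma(y)\ne\sigma(y^r)$. Huang proved that a function of degree $d$ is somewhere sensitive to at least $\sqrt d$ coordinates. Applied to several functions, this gives a separate argument $y$ for each. A world, however, has only one state at a time, and we need a state that serves all functions together.

The proof below uses Huang's signed adjacency matrix, with weights and in the anticommuting form explained by Karasev (2019) and Mathews (2019). It couples this matrix to the spinor bundle of a sphere (Atiyah, Bott, and Shapiro 1964). The idea of using such a coupling to show that a topologically non-trivial map must stretch somewhere comes from Riemannian geometry (Gromov and Lawson 1980; Llarull 1998).

For a vector $\beta$ and a set $N$ of its indices, put $\|\beta\|_N=(\sum_{u\in N}\beta_u^2)^{1/2}$.

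**Theorem 1:** Let $d\ge1$, and let $\sigma_1,\dots,\sigma_m:\{\pm1\}^d\to\{\pm1\}$ satisfy
$$\sum_y\chi(y)\,\sigma_1(y)\cdots\sigma_m(y)\ne0. \tag{1}$$
Put $N_y(r)=\{u:\sigma_u(y)\ne\sigma_u(y^r)\}$. Then for every non-zero $w\in[0,\infty)^d$ there are a point $y$ and a unit vector $\beta\in\mathbb R^m$ with
$$\sum_r w_r\,\|\beta\|_{N_y(r)}\ \ge\ \|w\|. \tag{2}$$

**Proof:** We may assume $\|w\|=1$. By adding constant functions we may also assume $m=2\ell+1\ge3$. The added indices belong to no $N_y(r)$, so at the end we can delete them and rescale $\beta$ upwards to a unit vector.

*The bundle.* I use one standard fact from Chern–Weil theory (Milnor and Stasheff 1974, Appendix C). If $\Pi$ is a smooth field of orthogonal projection matrices on the sphere $S^{2\ell}$, then
$$c(\Pi)=\int_{S^{2\ell}}\operatorname{tr}\big(\Pi\,(d\Pi)^{2\ell}\big)$$
depends only on the isomorphism class of the complex vector bundle formed by the ranges of $\Pi$. Up to a constant factor it is the integral of the Chern character. The formula shows that $c$ is additive under direct sums and changes sign under a reflection of the sphere.

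Take Hermitian matrices $e_1,\dots,e_m$ of size $2^\ell$ which anticommute, square to the identity, and have a scalar matrix as their product. The usual tensor products of Pauli matrices will do. Each $e_u$ has trace zero. Put $e(\beta)=\sum_u\beta_ue_u$, so that $e(\beta)^2=\|\beta\|^2$. On the unit sphere,
$$\Pi(\beta)=\tfrac12\big(1+e(\beta)\big)$$
is a projection of rank $2^{\ell-1}$. The product of all $e_v$ with $v\neq u$ is a scalar multiple of $e_u$. Expanding therefore gives
$$\operatorname{tr}\big(\Pi(d\Pi)^{2\ell}\big)=\frac{(2\ell)!}{2^{2\ell+1}}\operatorname{tr}(e_1\cdots e_m)\sum_u(-1)^{u-1}\beta_u\bigwedge_{v\ne u}d\beta_v .$$
The sum is the volume form of the sphere. Thus $c(\Pi)\ne0$.

For each $y$ define
$$D_y(\beta)=\sum_u\beta_u\sigma_u(y)e_u,\qquad \Pi_y(\beta)=\tfrac12\big(1+D_y(\beta)\big).$$
The field $\Pi_y$ arises from $\Pi$ by reflecting the coordinates with $\sigma_u(y)=-1$. Hence $c(\Pi_y)=c(\Pi)\prod_u\sigma_u(y)$.

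Let $E^+$ be the direct sum of the range bundles of the $\Pi_y$ with $\chi(y)=1$, and let $E^-$ be the corresponding sum for $\chi(y)=-1$. These bundles have the same rank. By (1) their values of $c$ differ, so they are not isomorphic.

*The operator.* On functions $\xi:\{\pm1\}^d\to\mathbb C^{2^\ell}$ put
$$(\gamma_r\xi)(y)=y_1\cdots y_{r-1}\,\xi(y^r),\qquad A=\sum_rw_r\gamma_r .$$
The $\gamma_r$ are anticommuting Hermitian involutions. So $A^2=1$, and $A$ is unitary. It exchanges functions supported on $\chi=1$ with functions supported on $\chi=-1$.

Applying $A$ and then, at each $y$, the projection $\Pi_y(\beta)$ defines a smooth bundle map $E^+\to E^-$. This is not an isomorphism, so it has a non-zero kernel at some $\beta$. Fix this $\beta$ and a unit vector $\xi$ in the kernel, and let $\eta=A\xi$. Then $\eta$ is a unit vector, and for all $y$
$$D_y\xi(y)=\xi(y),\qquad D_y\eta(y)=-\eta(y).$$

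*The estimate.* These equations give
$$2\langle\eta(y^r),\xi(y)\rangle=\langle\eta(y^r),(D_y-D_{y^r})\xi(y)\rangle .$$
The matrix $D_y-D_{y^r}$ has norm $2\|\beta\|_{N_y(r)}$. Consequently
$$1=\langle\eta,A\xi\rangle\le\sum_{y}\sum_r w_r\|\beta\|_{N_y(r)}\,|\eta(y^r)|\,|\xi(y)|
\le\sum_y\frac{|\xi(y)|^2+|\eta(y)|^2}{2}\sum_rw_r\|\beta\|_{N_y(r)} ,$$
where the last step uses $N_y(r)=N_{y^r}(r)$. The final expression is a weighted average over $y$. So some $y$ satisfies (2). ∎

The next theorem translates this into causal terms.

**Theorem 2:** In a stepwise process, let $t<n$, let $T\subseteq I_t$ interact, and let $w_r\ge0$ $(r\in T)$ be not all zero. Then there are an interacting set $U\subseteq I_{t+1}$, a state of $I_t$, and for each $u\in U$ a set $S(u)\subseteq T$ of variables directly relevant to $u$ in that state, such that:

(a) for some unit vector $\beta\in\mathbb R^U$, with $N(r)=\{u:r\in S(u)\}$,
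$$\sum_{r\in T}w_r\|\beta\|_{N(r)}\ge\|w\|;$$

(b) $\displaystyle\sum_{u\in U}\Big(\sum_{r\in S(u)}w_r\Big)^2\ge\sum_{r\in T}w_r^2$;

(c) whenever positive numbers $x_r$, given for $r\in\bigcup_uS(u)$, satisfy $\sum_{r\in S(u)}w_r^2/x_r\le1$ for every $u$, then $\sum_r x_r\ge\sum_{r\in T}w_r^2$.

**Proof:** Fix values $z$ outside $T$ with $\sum_y\chi(y)F_t(y,z)\ne0$. By Definition 1,
$$F_t(y,z)=\sum_{U\subseteq I_{t+1}}\hat F_{t+1}(U)\prod_{u\in U}\mu_u(y,z).$$
So there is a $U$ with $\hat F_{t+1}(U)\ne0$ and $\sum_y\chi(y)\prod_{u\in U}\mu_u(y,z)\ne0$. This $U$ is non-empty, since $\sum_y\chi(y)=0$. Thus it interacts.

Let $\sigma_{u,\tau}(y)$ be $1$ if $\mu_u(y,z)>\tau$ and $-1$ otherwise. Its mean for $\tau$ uniform on $[-1,1]$ is $\mu_u(y,z)$. Averaging over independent thresholds shows that some choice of thresholds $\tau_u$ makes the functions $\sigma_{u,\tau_u}$ $(u\in U)$ satisfy (1).

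Take $y$ and $\beta$ from Theorem 1, give $I_t$ the state $(y,z)$, and let $S(u)$ consist of the coordinates to which $\sigma_{u,\tau_u}$ is sensitive at $y$. A threshold function can change only when $\mu_u$ changes, so these variables are directly relevant to $u$. This proves (a).

Since $\|\beta\|_N\le\sum_{u\in N}|\beta_u|$, (a) yields $\|w\|\le\sum_u|\beta_u|\sum_{r\in S(u)}w_r$. Then (b) follows by the Cauchy–Schwarz inequality. The same inequality gives (c):
$$\|w\|^2\le\Big(\sum_rx_r\Big)\sum_r\frac{w_r^2}{x_r}\sum_{u\in N(r)}\beta_u^2
=\Big(\sum_rx_r\Big)\sum_u\beta_u^2\sum_{r\in S(u)}\frac{w_r^2}{x_r}\le\sum_rx_r .\qquad ∎$$

With unit weights, (b) says that $\sum_u|S(u)|^2\ge|T|$ in a single world. The same derivation from Theorem 1, after fixing the coordinates outside a monomial of top degree, gives the statement about sensitivities in the introduction.

This cannot be improved. A disjunction of $s$ conjunctions, each of $s$ separate factors, has degree $s^2$ and is nowhere sensitive to more than $s$ factors. Several such functions on disjoint sets of factors, of any sizes, give equality.

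## 4 What Makes the Indirect Case Difficult

One might try to apply Huang's theorem to the law itself. That yields initial conditions under which $\sqrt k$ factors each make a difference to the outcome. But factors which make a difference in a coarse frame need not be relevant together in any world of a finer one.

Here is an example, adapted from Rubinstein (1995). Divide $k=s^2$ factors into $s$ groups of $s$. Two messengers report on each factor, saying whether it is present. Call a group *defective* if its messengers agree in pairs and some pair reports an absence. The outcome occurs iff no group is defective. With reliable messengers, the outcome requires the presence of all $k$ factors. When all are present, each is a direct cause in the frame without messengers.

Now include the messengers. If some group is defective, a single report can matter only if it belongs to the sole defective group. If no group is defective, a report can matter only if its pair is the sole discordant pair of its group. In either case at most $s$ factors are relevant. So $k$ necessary conditions have been reduced to $\sqrt k$ relevant ones, in every world. Adding a small independent chance of error to each variable makes the example strictly positive without changing its order or its relevance relations.

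Could a longer process repeat this trick until only a few factors remain? Applying Huang's theorem to each mechanism separately does not exclude it. The resulting bounds multiply from step to step. Moreover, a bound on the number of relevant *factors* puts no bound on the number of variables directly relevant to a mediator, since these may all trace back to the same factor.

Nor may links found in different worlds be put together. This point affects Spohn's own Theorem 13. That theorem says that if two variables are causally unconnected in every world, their time interval splits into two independent parts separating them. Let $a<b<c<d<e$, where $a,b,c$ are independent fair coins. Let $d$ be a noisy copy of $a$ or of $c$, according to the value of $b$, and let $e$ be a noisy copy of $c$. No world connects $a$ with $e$, since none contains both the link from $a$ to $d$ and the link from $c$ to $d$. Yet the pairs $(a,d)$, $(d,c)$, and $(c,e)$ are all dependent, so the asserted partition does not exist.

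Earlier work touches the problem at several points. Remy, Ruet, and Thieffry (2008) show, for Boolean networks, that two fixed points force a positive cycle among the links active at a single state. Shekhovtsov, Yanush, and Flach (2020) sum over chains in one sampled world of a stepwise process in order to approximate first-order effects. The closest relative is the lattice problem of Aaronson (2010; see also Boppana 2012). It corresponds to a single slice of mediators, each copying one factor, and Huang's theorem settles it up to a polynomial. I know of no earlier bound for higher-order interaction that is independent of the length of the process.

## 5 The Number of Chains

Theorem 2(b) loses nothing in passing from one slice to the next. It can therefore be applied any number of times.

**Theorem 3:** In a stepwise process, let $t<n$, and let $T\subseteq I_t$ be an interacting set of $k$ variables. Then some world contains at least $\sqrt k$ chains from members of $T$ to $j$. The states of the slices before $I_t$ may be prescribed arbitrarily.

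**Proof:** Put $T_t=T$ and $\nu(r)=1$ for $r\in T$. For a later variable $u$, let $\nu(u)$ be the number of chains from $T$ to $u$. It is determined once the states from $I_t$ up to the slice preceding $u$ have been chosen.

Suppose that $t\le t'<n$ and that we have an interacting set $T_{t'}\subseteq I_{t'}$ with $\sum_{r\in T_{t'}}\nu(r)^2\ge k$. Apply Theorem 2 with $w_r=\nu(r)$, adopt the state of $I_{t'}$ which it provides, and put $T_{t'+1}=U$. Since $\nu(u)\ge\sum_{r\in S(u)}\nu(r)$, part (b) gives $\sum_{u\in U}\nu(u)^2\ge k$.

In the end $T_n=\{j\}$, and so $\nu(j)^2\ge k$. ∎

The disjunction of conjunctions in Section 3 attains the bound whenever $k$ is a square.

Suppose that no world contains two chains from the same factor to $j$. This is the kind of situation to which Spohn's Theorem 17 confines his results on positive relevance. Then Theorem 3 already provides $\sqrt k$ relevant factors. For short processes the supposition can be dropped.

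**Theorem 4:** In a stepwise process with $n\le2$, if $k$ factors interact, then at least $\sqrt k$ of them are relevant to $j$ in some world.

**Proof:** For $n=1$ this is Theorem 3. Let $n=2$. Theorem 2(a), with unit weights, gives a state of $I_0$, an interacting $U\subseteq I_1$, and a unit vector $\beta$ with $\sum_r\|\beta\|_{N(r)}\ge\sqrt k$.

As in the proof of Theorem 2, we can fix the variables of $I_1\setminus U$ and choose a threshold function $\sigma$ of $\mu_j$ on $\{\pm1\}^U$ with $\sum_y\chi(y)\sigma(y)\ne0$. Thus $\chi$ divides the set $\{\sigma=1\}$ into two parts of unequal size.

Let $A=\sum_{u\in U}\beta_u\gamma_u$, now acting on real functions on $\{\pm1\}^U$. By counting dimensions, there is a unit vector $\xi$ supported on the larger part such that $\eta=A\xi$ vanishes on the smaller part. Then $\eta$ is supported on $\{\sigma=-1\}$. Let $\rho$ be the probability distribution $(\xi^2+\eta^2)/2$.

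For $N\subseteq U$ put $a=\|\beta\|_N$ and $\Gamma=\sum_{u\in N}\beta_u\gamma_u$. Then $\|\Gamma\|=a$ and $A\Gamma+\Gamma A=2a^2$, whence $\langle\eta,\Gamma\xi\rangle=a^2$. Let $H_N$ be the set of points at which $\sigma$ is sensitive to some member of $N$. Only points of $H_N$ contribute to this inner product. Therefore
$$a^2\le a\,\|\xi1_{H_N}\|\,\|\eta1_{H_N}\|\le a\,\rho(H_N),$$
and so $\rho(H_N)\ge\|\beta\|_N$.

Draw the values of $U$ from $\rho$. The factor $r$ is relevant to $j$ whenever they lie in $H_{N(r)}$. So the expected number of relevant factors among the given $k$ is at least $\sum_r\|\beta\|_{N(r)}\ge\sqrt k$. ∎

## 6 The Number of Relevant Factors

In a long process, chains may separate and meet again, so that many chains issue from few factors. We must therefore keep track of which factors have reached which variables, and avoid counting them twice.

Fix a stepwise process and an integer $s\ge1$ such that in every world at most $s$ factors are relevant to $j$. Once the states before $I_t$ are fixed, each $u\in I_t$ has a definite set $L(u)$ of factors relevant to it. For $t=0$ put $L(u)=\{u\}$. Then
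$$|L(u)|\le s\quad\text{whenever }\{u\}\text{ interacts}. \tag{3}$$
For $u=j$ this is our assumption. Otherwise Theorem 3 continues the given states to a world with a chain from $u$ to $j$, and in that world all members of $L(u)$ are relevant to $j$.

The plan is to attach to the variables of an interacting set a total mass which never decreases over time. Theorem 2(c) will show that mass is in danger only when different variables are directly relevant to a common successor. But such a successor collects factors from several sources, and I shall let this pay for the loss. Put
$$\lambda=\log_2 2s,\qquad \kappa=42s^5,\qquad R=2\kappa^{\lambda},\qquad Q=4R^2 .$$

**Definition 4:** An *account at time $t$* consists of:

- states of the slices before $I_t$, and an interacting set $T\subseteq I_t$;
- a set $Z$ of *spent* factors;
- pairwise disjoint sets of unspent factors, called *packets*, each of size $2^h$ for some integer $h\ge0$, its *level*;
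- for each $u\in T$, some packets which $u$ *holds*, one of which is marked as its *own*. The level of this packet is written $h(u)$.

These must satisfy:

(A1) Every packet held by $u$ is a subset of $L(u)$.

(A2) The own packet of $u$ is held by no other variable.

(A3) The packets held by $u$ have different levels.

(A4) For every packet of level $h$, the sum of $Q^{h(u)}$ over its holders $u$ is at most $2RQ^h$.

If $u$ holds $g(u)$ packets besides its own, its *mass* is
$$q(u)=Q^{h(u)}\,\kappa^{g(u)}\Big(1+\frac{|L(u)\cap Z|}{s}\Big).$$
For $J\subseteq T$ put $q(J)=\sum_{u\in J}q(u)$. The mass of the account is $q(T)$.

By (3) and (A1), every packet that is held has level at most $\lambda-1$. So (A3) gives $g(u)\le\lambda-1$. It follows that
$$Q^{h(u)}\le q(u)\le R\,Q^{h(u)}, \tag{4}$$
and this remains true if $u$ holds one packet more than (A3) permits.

**Theorem 5:** Under the assumptions of this section, for every account at a time $t<n$ there is an account at time $t+1$ of at least the same mass.

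**Proof:** Apply Theorem 2 to $T$ with $w_r^2=q(r)$, and adopt the state of $I_t$ which it provides. If $r\in S(u)$, then $L(r)\subseteq L(u)$. The own packets of different variables are disjoint and non-empty. Hence (3) yields $|S(u)|\le s$ for all $u\in U$.

Call two different members of $T$ *partners* if they lie in a common $S(u)$. Let $T_1$ consist of the variables that lie in some $S(u)$ but have no partner. Let $T_2$ consist of those that have a partner.

*Centres and leaves.* List $T_2$ in order of non-increasing $h$, and go through the list. If the current variable $z$ has already been made a *leaf*, skip it. Otherwise make it a *centre*. Assign to it as leaves, one at a time, those of its partners which come later in the list and are not yet leaves. Stop when their total mass reaches $q(z)$, in which case $z$ is *saturated*, or when none are left. No variable becomes both a centre and a leaf.

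Let $M$ be the set of leaves, and let $C$ consist of the leaves and the saturated centres. Then:

(i) *Of any two partners, at least one is in $C$.* For if the earlier one is not, it is an unsaturated centre, and all its later partners are leaves.

(ii) $q(C)\le2q(M)$, by the definition of saturation.

(iii) *The leaves of a centre $z$ have total mass at most $2RQ^{h(z)}$.* For before the last leaf was added, their mass was below $q(z)$. By (4) and the order of the list, both $q(z)$ and the mass of the last leaf are at most $RQ^{h(z)}$.

In each of the following two cases, certain variables $r\in T$ receive distinct *heirs* $r'\in U$ with $r\in S(r')$. An heir takes over the packets of $r$, with the same one marked as its own. The heirs form the new set $T'$.

*Case 1: $q(T_2\setminus C)\ge20s^3q(C)$.* In Theorem 2(c) take
$$x_r=\begin{cases}q(r)&r\in T_1,\\ \big(1+\frac1{4s}\big)q(r)&r\in T_2\setminus C,\\ 5s^2q(r)&r\in C.\end{cases}$$
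This choice is admissible. If $S(u)$ meets $T_1$, it has only one member. Otherwise, by (i), it has at most one member outside $C$, and
$$\sum_{r\in S(u)}\frac{q(r)}{x_r}\le\frac{4s}{4s+1}+\frac{s}{5s^2}\le1 .$$
Using the assumption of this case, we obtain
$$q(T)\le q(T_1)+\Big(1+\frac1{2s}\Big)q(T_2\setminus C). \tag{5}$$

Give an heir to each $r\in T_1\cup(T_2\setminus C)$. For $r\in T_2\setminus C$, choose it so that $S(r')$ also contains a partner of $r$. By (i) that partner is in $C$, and different variables have different heirs.

Dissolve the own packets of the members of $C$ and add their factors to $Z$. By (A2), no heir holds any of these packets. Conditions (A1)–(A4) are preserved.

Every heir has at least the mass of its predecessor. If $r\in T_2\setminus C$, then $L(r')$ contains the old spent factors of $L(r)$ and at least one newly spent factor, which comes from the partner. Since $|L(r)\cap Z|\le s$, this gives $q(r')\ge(1+\frac1{2s})q(r)$. By (5), $q(T')\ge q(T)$.

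*Case 2: $q(T_2\setminus C)<20s^3q(C)$.* By (ii) we have $q(T_2)\le42s^3q(M)$. In Theorem 2(c) take $x_r=q(r)$ on $T_1$ and $x_r=s\,q(r)$ on $T_2$. This is admissible because $|S(u)|\le s$. We obtain
$$q(T)\le q(T_1)+42s^4q(M). \tag{6}$$

Give an heir to each member of $T_1$. For each leaf $r$, with centre $z$, choose $r'$ such that $r,z\in S(r')$. At most $s$ leaves choose the same $r'$. Among those that do, keep one of greatest mass, and make $r'$ its heir. The leaves kept have total mass at least $q(M)/s$, and all heirs are distinct.

Let the heir of a leaf hold, in addition, the own packet of its centre. By (A2) the leaf did not hold this packet before. Leave $Z$ unchanged. The heir of a leaf $r$ then has mass at least $\kappa q(r)$. By (6),
$$q(T')\ge q(T_1)+\frac{\kappa}{s}\,q(M)\ge q(T).$$

Condition (A1) holds because $r,z\in S(r')$. Condition (A2) holds because only the own packets of centres have been distributed, and centres have no heirs. Condition (A4) holds for the distributed packets by (iii) and (4), and it is inherited for all other packets. Only (A3) may fail, and by at most one packet for each heir. So (4) is still valid.

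It remains to restore (A3). Suppose that $u\in T'$ holds two packets $X$ and $X'$ of the same level $h$. By (4) and (A4), the holders of $X$ or $X'$, including $u$, have total mass at most
$$2\cdot R\cdot2RQ^h=Q^{h+1}.$$
Remove all these holders except $u$ from $T'$. Replace $X$ and $X'$ by their union, a packet of level $h+1$, and make it the own and only packet of $u$. The mass of $u$ is now at least $Q^{h+1}$, so the total mass has not decreased. Conditions (A1), (A2), (A4), and (4) are preserved, and fewer variables violate (A3). After finitely many such operations (A3) holds.

In both cases $T'$ has positive mass. It is thus a non-empty subset of $U$, and so it interacts. ∎

The main result is now immediate.

**Theorem 6:** Suppose that in every world of a stepwise process at most $s\ge1$ factors are relevant to the outcome. Then the order of the law is at most
$$K(s)=2^{16(\log_22s)^3},$$
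whatever the number of factors, mediators, and steps.

**Proof:** Let $T\subseteq I_0$ be an interacting set of $k$ factors. Let each member hold just its own singleton, and let $Z$ be empty. This is an account at time $0$ of mass $k$.

By Theorem 5 there is an account at time $n$ of mass at least $k$. Its only variable is $j$, and $h(j)\le\lambda-1$. So (4) gives
$$k\le RQ^{\lambda-1}\le Q^\lambda .$$
Finally, $\kappa\le(2s)^6=2^{6\lambda}$ and $\lambda\ge1$, whence $Q=16\kappa^{2\lambda}\le2^{12\lambda^2+4}\le2^{16\lambda^2}$. ∎

This answers the question of Section 4. The order of the law is fixed by the probabilities of the outcome given the factors, and no insertion of mediators changes it. If it is $k\ge1$, then *every* stepwise description of the intervening process has a world with at least
$$\tfrac12\cdot2^{(\frac1{16}\log_2k)^{1/3}}$$
relevant factors. This number grows faster than any power of $\log k$.

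The result can also be read as saying what form a law must have when its instances are simple.

**Theorem 7:** Under the assumptions of Theorem 6, the law is a probability mixture of deterministic laws. Each of them can be evaluated by inspecting at most $2K(s)^3$ factors in succession, the choice of each depending on the values already found.

**Proof:** Draw independent thresholds $\tau_u$, uniform on $[-1,1]$, for all non-initial variables. Let $u$ take the value $+1$ iff $\mu_u(y)>\tau_u$, where $y$ is the preceding state. Each choice of thresholds defines a deterministic stepwise process, and the mean of their laws is $F_0$.

In any world, every link of such a process is a link of the original process. So by Theorem 6 its law is a Boolean function of degree at most $K(s)$. Midrijanis (2004) proved that a Boolean function of degree $K$ has a decision tree of depth at most $2K^3$. ∎

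Several matters remain open. I do not know whether $K(s)$ can be replaced by a polynomial, and I have no example exceeding $s^2$. The proofs use the Markov assumption essentially, since they choose the state of each slice without disturbing earlier links. They therefore do not cover direct causation across temporal gaps. Nor do they control the signs of the links.

Within these limits, part of Spohn's hope is borne out. The singular relevance relations are only qualitative, and each refers to one world and one frame. Still, if they involve few factors in every world of even one stepwise frame, they restrict the law to a form which can be stated without any mention of mediators.

## References

Aaronson, S. (2010), "The 'sensitivity' of 2-colorings of the d-dimensional integer lattice", MathOverflow.

Atiyah, M. F., R. Bott, and A. Shapiro (1964), "Clifford modules", *Topology* 3, Suppl. 1, 3–38.

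Boppana, M. (2012), "Lattice variant of the sensitivity conjecture", arXiv:1207.1824.

Boutilier, C., N. Friedman, M. Goldszmidt, and D. Koller (1996), "Context-specific independence in Bayesian networks", *Proceedings of UAI 12*, 115–123.

Gromov, M., and H. B. Lawson (1980), "Spin and scalar curvature in the presence of a fundamental group I", *Annals of Mathematics* 111, 209–230.

Huang, H. (2019), "Induced subgraphs of hypercubes and a proof of the Sensitivity Conjecture", *Annals of Mathematics* 190, 949–955.

Karasev, R. (2019), "Huang's theorem and the exterior algebra", arXiv:1907.11175.

Llarull, M. (1998), "Sharp estimates and the Dirac operator", *Mathematische Annalen* 310, 55–71.

Mathews, D. V. (2019), "The sensitivity conjecture, induced subgraphs of cubes, and Clifford algebras", arXiv:1907.12357.

Midrijanis, G. (2004), "Exact quantum query complexity for total Boolean functions", arXiv:quant-ph/0403168.

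Milnor, J. W., and J. D. Stasheff (1974), *Characteristic Classes*, Princeton University Press.

Remy, É., P. Ruet, and D. Thieffry (2008), "Graphic requirements for multistability and attractive cycles in a Boolean dynamical framework", *Advances in Applied Mathematics* 41, 335–350.

Rubinstein, D. (1995), "Sensitivity vs. block sensitivity of Boolean functions", *Combinatorica* 15, 297–299.

Shekhovtsov, A., V. Yanush, and B. Flach (2020), "Path sample-analytic gradient estimators for stochastic binary networks", *Advances in Neural Information Processing Systems* 33; arXiv:2006.03143.

Spohn, W. (1990), "Direct and indirect causes", *Topoi* 9, 125–145.
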